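# The Proportion of Monotone Boolean Functions Without Faultless Recognition by Estimate Calculating Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monotone Boolean function of $n$ variables and a margin $\varphi$ generate two classes: the units and the zeros at distance at least $\varphi$ from the boundary. Todorova showed that the number of functions for which some margin allows faultless recognition of all tables by estimate calculating algorithms has the same logarithmic asymptotics as the number of all monotone functions. We prove that the remaining functions form a proportion $2^{-\Lambda_n+O(2^{n/2})}$, where $\Lambda_n$ is an explicit binomial expression of order $n^{-1/2}(27/4)^{n/4}$. We also prove that for almost all monotone functions the faultless margins are exactly the integers from $\lfloor (n-3)/4\rfloor$ to $\lfloor n/2\rfloor-2$.

*AMS Subj. Classification:* 62H30, 06E30, 05A16

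*Key Words:* pattern recognition, monotone Boolean functions, Dedekind's problem

## 1. Description of the model

We identify the points of the cube $E_n=\{0,1\}^n$ with the subsets of $\{1,\dots,n\}$. We write $|x|$ for the weight, $\bar x$ for the complement, $\rho$ for the Hamming distance and $L_j$ for the layer of points of weight $j$. The base of $\log$ is 2. Throughout,
$$r=\lfloor n/2\rfloor,\quad h=\lceil n/2\rceil,\quad p=\lfloor h/2\rfloor,\quad q=\lceil h/2\rceil=\lceil n/4\rceil,\quad N=\binom nr .$$

Let $f$ be a nonconstant monotone Boolean function with set of units $D_1$ and set of zeros $D_0$. Its boundary $\Gamma$ consists of the ends of the edges between $D_1$ and $D_0$. For an integer $\varphi\ge0$, called the *margin*, the two classes are
$$D_i^\varphi=\{x\in D_i:\rho(x,\Gamma)\ge\varphi\}=\{x:\rho(x,D_{1-i})>\varphi\},\qquad i=0,1 .$$
The margin is *admissible* if both classes are nonempty.

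A training table has $m\ge1$ rows from each class, and a control table also has rows from both classes. As in [1], rows may be repeated. An algorithm $A(k,\varepsilon,\delta_1,\delta_2)$ with $\delta_1>0$ (see [1, 2]) treats a control row $x$ as follows. Each training row $y$ gives its class one vote for every set of $k$ coordinates on which $x$ and $y$ differ in at most $\varepsilon$ places. The row $x$ is assigned to a class if that class leads by at least $\delta_1$ votes and has a share of at least $\delta_2$ of all votes. Otherwise the row is rejected.

An admissible margin is *faultless* if, for every pair of tables, some algorithm of this family classifies all control rows correctly. Let $\psi(n)$ be the number of monotone functions of $n$ variables, and let $\tilde\psi(n)$ be the number of those with a faultless margin. The two constants are regarded as having no admissible margin.

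Todorova [1] asks whether a faultless margin exists and what its least value is. She gives a metric criterion and derives from it that
$$\log\tilde\psi(n)\sim\log\psi(n). \tag{1}$$
An earlier paper on the same subject is due to Terenkov [3]; we know it only from its bibliographic record.

Known structure theorems already improve (1) when they are combined with the criterion. Korshunov's theorem [4] gives $\tilde\psi(n)\sim\psi(n)$. A result of Jenssen, Malekshahian and Park [6, Theorem 1.7] gives $1-\tilde\psi(n)/\psi(n)\le e^{-\Omega(n^2)}$, which is the best bound we know to follow directly from the literature. We show that this proportion is doubly exponentially small and find the asymptotics of its logarithm.

**Theorem 1.** *Let*
$$\Lambda_n=\begin{cases}\dbinom{n-q}{h},& n\equiv0,3\pmod 4,\\[3mm] \dbinom{n-q}{h}+\dbinom{n-q}{r},& n\equiv1,2\pmod 4.\end{cases}$$
*Then, as $n\to\infty$,*
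$$1-\frac{\tilde\psi(n)}{\psi(n)}=2^{-\Lambda_n+O(2^{n/2})}.$$

The two cases correspond to even and odd $h$. By Stirling's formula,
$$\binom{3n/4+O(1)}{n/2+O(1)}=\Theta(\Lambda_n)=\Theta\big(n^{-1/2}(27/4)^{n/4}\big),\qquad (27/4)^{1/4}=2^{0.688\ldots}. \tag{2}$$
So the error term is exponentially smaller than $\Lambda_n$. The second theorem answers the question about the least margin for almost all functions, that is, for a proportion tending to 1.

**Theorem 2.** *For almost all monotone functions of $n$ variables, the faultless margins are exactly the integers $\varphi$ with*
$$\left\lfloor\frac{n-3}{4}\right\rfloor\le\varphi\le\left\lfloor\frac n2\right\rfloor-2 .$$

## 2. Criterion for correct recognition and obstructions to it

For an admissible $\varphi$, let $R(\varphi)$ be the maximum of $\rho(x,y)-\rho(x,z)$ over all $x,y$ in one class and $z$ in the other. We recall the criterion together with its short proof.

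**Proposition 1** ([1, Theorem 1 and Corollary 1]). *An admissible margin $\varphi$ is faultless if and only if $R(\varphi)<0$.*

*Proof.* For $k=1$ and $\varepsilon=0$, a training row $y$ gives $n-\rho(x,y)$ votes. Hence $A(1,0,1,\frac12)$ is always correct if $R(\varphi)<0$. Conversely, let $\rho(x,y)\ge\rho(x,z)$ for a triple as above, and train on $m$ copies of $y$ and $m$ copies of $z$. The number of votes is a nonincreasing function of the distance, so no algorithm classifies $x$ correctly. ∎

The classes shrink as $\varphi$ grows, so $R$ is nonincreasing. If $x\subseteq x'$, then $\rho(x,w\cap x)\le\rho(x',w)$ for every $w$. It follows that $D_1^\varphi$ is an up-set. Similarly, $D_0^\varphi$ is a down-set.

Passing to the dual function $f^*(x)=1-f(\bar x)$ complements the points and interchanges the classes. Let $\ell=\ell(f)$ be the least weight of a unit of $f$ or of $f^*$; for the constants, $\ell=0$. Both classes are nonempty exactly when they contain the two extreme points of the cube. Thus
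$$\varphi\text{ is admissible}\iff 0\le\varphi\le\ell-1. \tag{3}$$

For $x\in L_{n-i}$ with $i\ge1$, define the up-set
$$B(x)=\{w:|x\setminus w|<i\}=\{w:|w\cap x|\ge n-2i+1\}.$$
It is generated by the ball of radius $i-1$ about $x$. Therefore $x\in D_1^{i-1}$ if and only if $f=1$ on $B(x)$. We say that $f$ has an *obstruction of order $i$* if $f$ or $f^*$ equals 1 on $B(x)$ for some $x\in L_{n-i}$.

**Lemma 1.** *If $\varphi$ is admissible and not faultless, then $f$ has obstructions of all orders $1,\dots,\varphi+1$.*

*Proof.* After passing to $f^*$ if necessary, there are $x,y\in D_1^\varphi$ and $z\in D_0^\varphi$ with $\rho(x,y)\ge\rho(x,z)$. The balls of radius $\varphi$ about $x$ and $z$ are disjoint, so
$$|\bar x|+|\bar y|\ge\rho(x,y)\ge\rho(x,z)\ge2\varphi+1 .$$
Hence the up-set $D_1^\varphi$ meets $L_{n-\varphi-1}$, which gives an obstruction of order $\varphi+1$. The smaller orders follow because $B(x')\subseteq B(x)$ for $x\subseteq x'$. ∎

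**Corollary 1.** *Every integer $\varphi$ with $(n-\ell)/2\le\varphi\le\ell-1$ is faultless. For $1\le\ell\le h$, the threshold function with $D_1=\{x:|x|\ge\ell\}$ has no other faultless margin.*

*Proof.* If $\varphi$ is admissible and not faultless, an obstruction of order $\varphi+1$ gives $1\le\ell\le\max(0,n-2\varphi-1)$. Thus $2\varphi<n-\ell$.

For the threshold function, let $\varphi$ be admissible with $2\varphi<n-\ell$. A point $x\in L_{\ell+\varphi}\subseteq D_1^\varphi$ is at distance $2\varphi+1$ from $D_0^\varphi$. Both $x$ and $\bar x$ have at least $\varphi+1$ elements, so the same layer contains a point at distance $2\varphi+2$ from $x$. Hence $R(\varphi)>0$. ∎

## 3. Number of monotone functions with prescribed values

From now on $n$ is sufficiently large, and all implied constants are absolute.

Let $U$ be an up-set. A point outside $U$ is *special* if it has more than one upper neighbour in $U$. We call $U$ *thin* if the following hold for $1\le j\le h$:

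* **(T1)** $|U\cap L_j|\le2^{0.7n}$;
* **(T2)** every point of $L_{j-1}\setminus U$ has at least $0.24n$ upper neighbours outside $U$;
* **(T3)** every point of $L_j\setminus U$ has at most four special lower neighbours.

A down-set $V$ is thin if $\bar V=\{\bar v:v\in V\}$ is thin.

**Theorem 3.** *Let $U$ be a thin up-set and $V$ a thin down-set disjoint from $U$. The number $\psi(U,V)$ of monotone functions equal to 1 on $U$ and to 0 on $V$ satisfies*
$$\log\psi(U,V)=N-\min_{j\in\{r,h\}}|(U\cup V)\cap L_j|+O(2^{n/2}).$$

For $U=V=\varnothing$ this is the known estimate [4]
$$\log\psi(n)=N+O(2^{n/2}). \tag{4}$$

The plan of the proof comes from Sapozhenko's approach to Dedekind's problem [5], developed further in [6]. The layers are removed one at a time, and connected sets are counted by means of containers. The additional difficulty here is that a special point may lose about half of its upper neighbours. This violates the degree condition of the container lemma that we quote below.

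For $A\subseteq L_{j-1}$, let $\partial A\subseteq L_j$ be the set of its upper neighbours, and put
$$\partial_UA=\partial A\setminus U,\qquad [A]=\{v\in L_{j-1}:\partial\{v\}\subseteq\partial A\}.$$
The set $A$ is *connected* if it is connected in the graph that joins points at distance 2. For $j\le h$, we call $A$ *moderate* if $j\le r$ or $|[A]|\le N/2$. Subsets of moderate sets are moderate. A consequence of the Kruskal–Katona theorem [6, Proposition 2.4], applied to $[A]$, gives
$$|\partial A|\ge(1+1/n)\,|[A]|\qquad\text{for moderate }A. \tag{5}$$
We also use the standard fact that a graph of maximum degree $\Delta$ has at most $(e\Delta)^{s-1}$ connected sets of size $s$ through a given vertex.

**Lemma 2.** *Let $n/10<j\le h$ and $g>2^{0.8n}$. There are at most $2^{2n+g-g/n^2}$ connected moderate sets $C\subseteq L_{j-1}$ with $|\partial C|=g$.*

*Proof.* We use the following case of [7, Lemma 1.2], with $\lambda=\delta=1$, $\delta'=1/11$ and $\delta''=1/2$. Let a bipartite graph with parts $X,Y$ be biregular, with sufficiently large degrees $d_X\ge d_Y$. Suppose that any set of more than $d_Y/2$ neighbours of a vertex of $Y$ has at least $d_Xd_Y/4$ neighbours. If $g-a\ge\max\{g/(11d_Y),d_X\}$, then the number of connected $C\subseteq X$ with $|[C]|=a$ and with $g$ neighbours is at most
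$$|Y|\,2^g\exp\Big(-\frac{(g-a)\ln^2d_X}{6d_X}\Big).$$

Take $X=L_{j-1}$ and $Y=L_j$, so that $d_X=n-j+1\ge j=d_Y$. Any $s\ge1$ lower neighbours of one point have $1+s(d_X-1)$ upper neighbours in all. By (5), $g-a\ge g/(n+1)$. So the hypotheses hold, and the bound is at most $2^{n+g-g/n^2}$. There are at most $2^n$ values of $a$. ∎

For smaller sets we need an expansion property that survives the loss of some edges. Questions of this kind are known as partial shadow problems, and much sharper results exist [8, 9]. The weak form below has a direct proof by a standard entropy inequality.

**Lemma 3.** *There is a constant $\eta\in(0,0.1)$ with the following property. Let $j\le h$, $S\subseteq L_{j-1}$, $F\subseteq L_j$ and $|F|\le2^{0.8n}$. If every point of $S$ has at least $(\frac12-\eta)n$ neighbours in $F$, then $|S|\le(1-\eta)|F|$.*

*Proof.* Otherwise there is a sequence of counterexamples with $n\to\infty$ and $\eta\to0$. The number $e(S,F)$ of edges between $S$ and $F$ satisfies
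$$(\tfrac12-\eta)n|S|\le e(S,F)\le j|F|\le h|F| .$$
Since $|S|>(1-\eta)|F|$, we get $j\sim n/2$, $|S|\sim|F|$ and $e(S,F)\sim n|F|/2$.

Put $W=S\cup F$. Let $\sigma_i$ be the involution of $L_{j-1}\cup L_j$ that changes coordinate $i$ if the result stays in these two layers, and otherwise fixes the point. Let $b_i$ be the number of $w\in W$ with $\sigma_iw\notin W$. Then
$$\sum_ib_i=(n-j+1)|S|+j|F|-2e(S,F)=o(n|W|). \tag{6}$$

For a set $I$ of 100 coordinates, let $\Phi_I(w)$ consist of the points of the two layers that agree with $w$ outside $I$. Each such point is reached from $w$ by alternately adding and removing elements, and hence by a product of distinct involutions $\sigma_i$ with $i\in I$. There are $O(1)$ such products. The $\sigma_i$ are bijections, so by considering the first exit from $W$ we see that each product sends at most $\sum_{i\in I}b_i$ points of $W$ outside $W$. Therefore $\Phi_I(w)\subseteq W$ for all but $O(\sum_{i\in I}b_i)$ points $w\in W$.

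Take $\lfloor n/100\rfloor$ disjoint sets $I$ of this size, and let $w$ be uniformly distributed on $W$. The chain rule for the entropy $\mathrm H$, together with (6), gives
$$\log|W|\ge\sum_I\mathrm H(w\cap I\mid w\setminus I)=\sum_I\mathbb E\log|\Phi_I(w)\cap W|\ge\sum_I\mathbb E\log\binom{100}{|w\cap I|}-o(n).$$
Average this over all choices of the disjoint sets. Since $|w|\sim n/2$, the distribution of $|w\cap I|$ tends to that of a binomial variable $\beta$ with parameters $100$ and $\frac12$. Moreover,
$$\mathbb E\log\binom{100}{\beta}=100-\mathrm H(\beta)\ge100-\log101>93 .$$
Thus $\log|W|\ge(0.93-o(1))n$, which contradicts $|W|\le3\cdot2^{0.8n}$. ∎

For $1\le j\le h$, put
$$Z_j(U)=\sum_{A\subseteq L_{j-1}\setminus U,\ A\text{ moderate}}2^{-|\partial_UA|}.$$

**Lemma 4.** *If $U$ is thin, then $\sum_{j=1}^h\log Z_j(U)=O(2^{n/2})$.*

*Proof.* The terms with $j\le n/10$ contribute at most $\sum_{j\le n/10}|L_{j-1}|\le2^{n/2}$. Let $j>n/10$. Different connected components of a set have no common upper neighbour. Hence
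$$Z_j(U)\le\prod_C\big(1+2^{-|\partial_UC|}\big)\le\exp\Big(\sum_C2^{-|\partial_UC|}\Big),$$
where $C$ runs over the nonempty connected moderate subsets of $L_{j-1}\setminus U$. We split the last sum into three parts.

*1) Sets with $|C|\le n/10$.* Put $d(v)=|\partial_U\{v\}|$. Two points have at most one common upper neighbour. So (T2) gives, for every $v\in C$,
$$|\partial_UC|\ge d(v)+0.14n(|C|-1). \tag{7}$$
This part of the sum is therefore at most
$$\sum_v2^{-d(v)}\sum_{s\ge1}\big(en^22^{-0.14n}\big)^{s-1}\le2\sum_v2^{-d(v)},$$
where $v$ runs over $L_{j-1}\setminus U$. A point that is not special has $d(v)\ge n-j\ge r$. By (T1), the layer has at most $n2^{0.7n}$ special points, and each has $d(v)\ge0.24n$. The total over all $j$ is $O(2^{n-r}+n^22^{0.46n})=O(2^{n/2})$.

*2) Sets with $|C|>n/10$ and $g:=|\partial_UC|\le2^{0.8n}$.* Applying (7) to a subset of size $\lfloor n/10\rfloor$ shows that $g\ge n^2/100$.

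Start with $T=\varnothing$. As long as some $v\in C$ has $|\partial_U\{v\}\setminus\partial_UT|>\eta n/2$, add such a point to $T$. At the end $|T|\le2g/(\eta n)$, the set $F=\partial_UT$ has at most $g$ points, and
$$C\subseteq S(T):=\{v\in L_{j-1}\setminus U:\ |\partial_U\{v\}\setminus F|\le\eta n/2\}.$$

By (T2), every point of $S(T)$ has at least $0.19n$ neighbours in $F$. By (T3), it follows that $S(T)$ has $O(g/n)$ special points. Every other point of $S(T)$ has at least $r-\eta n/2\ge(\frac12-\eta)n$ neighbours in $F$. Lemma 3 now gives
$$|S(T)|\le(1-\eta)g+O(g/n).$$

Every point of $C$ has a neighbour in $F$, so it lies within distance 2 of $T$. As $C$ is connected, $T$ is connected in the graph that joins points at distance at most 6. The number of possible sets $T$ is thus at most $2^n(en^6)^{2g/(\eta n)}=2^{o(g)}$, uniformly in $g\ge n^2/100$. So there are at most $2^{(1-\eta/2)g}$ sets $C$ with a given $g$. This part of the sum is at most $\sum_{g\ge n^2/100}2^{-\eta g/2}=o(1)$.

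*3) Sets with $|\partial_UC|>2^{0.8n}$.* Here we put $g=|\partial C|$. By (T1), $|\partial_UC|\ge g-2^{0.7n}$. By Lemma 2, this part of the sum is at most
$$\sum_{g>2^{0.8n}}2^{\,2n+2^{0.7n}-g/n^2}=o(1).$$

Summing the three parts over $j$ proves the lemma. ∎

*Proof of Theorem 3.* Put $P_j=L_j\setminus(U\cup V)$. The union of $U$, of all $P_i$ with $i>j$, and of an arbitrary subset of $P_j$ is an up-set disjoint from $V$. Hence $\psi(U,V)\ge2^{|P_j|}$, which is the lower bound.

Let $M(a,b)$ be the number of monotone Boolean functions on $P_a\cup\dots\cup P_b$, so that $\psi(U,V)\le M(0,n)$. Let $1\le j\le r$. Consider the functions counted by $M(j-1,n)$ that have a given set $A$ of units in $P_{j-1}$. Since $V$ is a down-set, $\partial_UA\subseteq P_j$, and these functions equal 1 on $\partial_UA$.

Delete the layer $P_{j-1}$ and replace the values on $\partial_UA$ by arbitrary ones. The result is still monotone. For the given $A$, it determines both the original function and the new values. So there are at most $2^{-|\partial_UA|}M(j,n)$ functions with this $A$. Summing over $A$, we get
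$$M(j-1,n)\le Z_j(U)\,M(j,n).$$
The dual argument removes the top layers, and thus
$$\psi(U,V)\le M(r,h)\prod_{j=1}^rZ_j(U)Z_j(\bar V). \tag{8}$$

If $n$ is even, then $M(r,h)=2^{|P_r|}$. Let $n$ be odd. For a function counted by $M(r,h)$, let $A$ be its set of units in $P_r$ and $A'$ its set of zeros in $P_h$. Define $[A']\subseteq L_h$ dually, by means of lower neighbours. There is no edge between $A$ and $A'$, hence none between $[A]$ and $A'$, and hence none between $[A]$ and $[A']$.

The graph between $L_r$ and $L_h$ is regular and so has a perfect matching. Therefore $|[A]|+|[A']|\le N$, and one of $A$ and $\overline{A'}$ is moderate. Choosing that set first and then the free values on the other layer, we obtain
$$M(r,h)\le2^{|P_h|}Z_h(U)+2^{|P_r|}Z_h(\bar V).$$
For both parities, the upper bound now follows from (8) and Lemma 4. ∎

## 4. Number of functions without a faultless margin

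Write $u^\uparrow=\{w:w\supseteq u\}$ and $v^\downarrow=\{w:w\subseteq v\}$.

**Lemma 5.** *Let $|u|\ge p$, and let $x\in L_{n-i}$ with $i\in\{q,q+1\}$. Then $u^\uparrow$, $B(x)$ and $u^\uparrow\cup B(x)$ are thin.*

*Proof.* Put $t=n-2i+1$, so that $B(x)=\{w:|w\cap x|\ge t\}$. Since $2q\le h+1$, we have $t\ge r-2$. Hence $j-t\le3$ for $j\le h$. By (2),
$$|u^\uparrow\cap L_j|\le\binom{n-p}{r}=O(\Lambda_n),\qquad |B(x)\cap L_j|=\sum_{s=t}^{j}\binom{n-i}{s}\binom{i}{j-s}=O(n^3\Lambda_n).$$
This proves (T1). A point outside $u^\uparrow$ has at most one upper neighbour in $u^\uparrow$, so $u^\uparrow$ is thin.

Let $U$ be one of the other two sets. A point $v\in L_{j-1}\setminus U$ can have an upper neighbour in $B(x)$ only if $|v\cap x|=t-1$. In that case $|v\setminus x|=j-t\le3$, and adding an element of $\bar x$ does not lead into $B(x)$. So $v$ has at least $i-4\ge0.24n$ upper neighbours outside $U$. All other points have at least $n-j$ such neighbours. This proves (T2).

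Finally, let $v$ be a special lower neighbour of $w\in L_j\setminus U$. Then $|v\cap x|=|w\cap x|=t-1$. So $v$ is obtained by deleting one of the $j-t+1\le4$ elements of $w\setminus x$. This proves (T3). ∎

*Proof of Theorem 1.* By (4), it is enough to show that
$$2^{N-\Lambda_n}\le\psi(n)-\tilde\psi(n)\le2^{N-\Lambda_n+O(2^{n/2})}.$$

*I. Lower bound.* Fix pairwise disjoint sets $u,u',z$ of sizes $q$, $h-q$, $r-q$. Put $x=\bar u$, $y=\overline{u'}$ and
$$G=u^\uparrow\cup B(x)\cup\{w:|w|>r\}.$$
The least weight in $B(x)$ is $n-2q+1$. This is $r+1$ for even $h$ and $r$ for odd $h$. In the second case $B(x)\cap L_r$ consists of the $r$-subsets of $x$, none of which contains $u$. In both cases, therefore, $|G\cap L_r|=\Lambda_n$.

Consider the $2^{N-\Lambda_n}$ monotone functions whose units are the points of $G$ and an arbitrary subset of $L_r\setminus G$. Their zeros have weight at most $r$. Their units either contain $u$ or have weight at least $r$. Hence $\ell=q$, and the largest admissible margin is $q-1$.

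We have $x\in D_1^{q-1}$ because $B(x)\subseteq G$, and $y\in D_1^{q-1}$ because $|y|=r+q$. Also $z\in D_0^{q-1}$, because $|z|=r-q$ and $z\cap u=\varnothing$. Since
$$\rho(x,y)=h=\rho(x,z),$$
we get $R(q-1)\ge0$. As $R$ is nonincreasing, none of these functions has a faultless margin.

*II. Upper bound.* In each application of Theorem 3 below, we choose between $f$ and $f^*$ and fix at most two points. This costs a factor $2^{O(n)}$, which is absorbed by the error term.

Let $p\le s\le r$. The inequality $\ell(f)\le s$ means that $f$ or $f^*$ equals 1 on $u^\uparrow$ for some $u\in L_s$. The set $u^\uparrow$ has $\binom{n-s}{h}$ points in $L_r$ and $\binom{n-s}{r}\ge\binom{n-s}{h}$ points in $L_h$. By Lemma 5 and Theorem 3,
$$\log|\{f:\ell(f)\le s\}|=N-\binom{n-s}{h}+O(2^{n/2}). \tag{9}$$

Next let $x\in L_{n-q-1}$ and $j\in\{r,h\}$. Since $n-2q-1\le r-1$, the set $B(x)$ contains every point with $j-1$ elements in $x$ and one element outside $x$. By (2), there are $(q+1)\binom{n-q-1}{j-1}=\Omega(n\Lambda_n)$ such points. Thus
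$$\log|\{f:f\text{ has an obstruction of order }q+1\}|\le N-\Omega(n\Lambda_n). \tag{10}$$

Now let $f$ have no faultless margin. There are three cases.

*Case 1: $\ell\le p$.* By (9), it suffices to check that $\binom{n-p}{h}\ge\Lambda_n$. For even $h$ we have $p=q$, and equality holds. For odd $h$ we have $p=q-1$. Since $(n-q)/2\le h-1\le r$,
$$\binom{n-p}{h}=\binom{n-q}{h}+\binom{n-q}{h-1}\ge\Lambda_n .$$

*Case 2: $\ell\ge q+1$.* The margin $q$ is admissible, so Lemma 1 gives an obstruction of order $q+1$. These functions are covered by (10).

*Case 3: $h$ is odd and $\ell=q$.* Lemma 1 gives an obstruction of order $q$. After passing to $f^*$ if necessary, $f=1$ on $B(x)$ for some $x\in L_{n-q}$. The set $B(x)\cap L_r$ consists of the $\binom{n-q}{r}$ subsets of $x$ of size $r$. If $n$ is odd, then also $|B(x)\cap L_h|\ge q\binom{n-q}{r}\ge\Lambda_n$. So only the layer $L_r$ remains to be examined in Theorem 3. Since $\ell=q$, one of the following holds.

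* The function has a unit $u\in L_q$. Take $U=B(x)\cup u^\uparrow$ and $V=\varnothing$. A common point $w\in L_r$ of $B(x)$ and $u^\uparrow$ satisfies $u\subseteq w\subseteq x$, so there are at most $2^{n-2q}\le2^{n/2}$ such points. Hence $|U\cap L_r|\ge\Lambda_n-2^{n/2}$.
* The function has a zero $v\in L_{n-q}$. Take $U=B(x)$ and $V=v^\downarrow$. These sets are disjoint, because $f$ takes different values on them. Hence $|(U\cup V)\cap L_r|=2\binom{n-q}{r}\ge\Lambda_n$.

In both situations, Lemma 5 and Theorem 3 give at most $2^{N-\Lambda_n+O(2^{n/2})}$ functions. ∎

The same estimates apply to a margin chosen before the function is known.

**Corollary 2.** *Uniformly for $q\le\varphi\le r$, the proportion of monotone functions for which $\varphi$ is not a faultless margin is*
$$2^{-\binom{n-\varphi}{h}+O(2^{n/2})}.$$

*Proof.* By (3), the margin is inadmissible exactly when $\ell\le\varphi$, and these functions are counted by (9). If it is admissible and not faultless, Lemma 1 gives an obstruction of order $q+1$, so (10) applies. It remains to divide by $\psi(n)$, using (4). ∎

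## 5. Structure of the sets $D_1^\varphi$ and $D_0^\varphi$ for almost all functions

A *lower unit* of $f$ is a minimal element of $D_1$. For $j\in\{r,h\}$, say that $f$ has *type $j$* if the following hold:

* all its lower units lie in $L_{j-1}\cup L_j\cup L_{j+1}$;
* each of $L_{j-1}$ and $L_{j+1}$ contains at most $2^{n/2}$ of them;
* $f=1$ at all points of weight at least $j+2$.

Korshunov [4] proved that almost every monotone function has type $r$ or type $h$. For this formulation see [10, Theorems 5.2 and 5.3].

**Lemma 6.** *For almost all $f$ the following is true. If $f$ has type $j$, then every point of weight at most $q+1$ is contained in a unit of weight $j-1$.*

*Proof.* Fix $j$ and $z\in L_{q+1}$. Let $\mathcal F$ be the set of functions of type $j$ with no unit in $z^\uparrow\cap L_{j-1}$. By (2), the latter set has $\Theta(\Lambda_n)$ points. For $f\in\mathcal F$, at most $n^22^{n/2}$ of them lie below a lower unit of weight $j+1$. So at least $2^{0.67n}$ of them do not.

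Choose seven of these points, which can be done in at least $2^{4.6n}$ ways. Add them to the set of lower units, and delete their upper neighbours from that set. The result is an antichain, so it is the set of lower units of a monotone function $f'$.

The seven points are recovered from $f'$ as its units in $z^\uparrow\cap L_{j-1}$. To recover $f$, it is then enough to say which of their upper neighbours were deleted. This leaves at most $2^{7(h+1)}\le2^{3.5n+11}$ possibilities. Hence $|\mathcal F|\le2^{11-1.1n}\psi(n)$. Summing over $j$ and $z$ proves the lemma. ∎

*Proof of Theorem 2.* Duality permutes the monotone functions. So for almost all $f$, the functions $f$ and $f^*$ have types $j$ and $j^*$, and both satisfy the conclusion of Lemma 6.

We first show that we may assume $j+j^*=n$. The function $f$ has a zero of weight $n-j^*+1$, and all its zeros have weight at most $j+1$. Thus $j+j^*\ge n$. Strict inequality means that $n$ is odd and $j=j^*=h$. Then $f=0$ below $L_r$ and $f=1$ above $L_h$, and $f$ has at most $2^{n/2}$ units in $L_r$ and at most $2^{n/2}$ zeros in $L_h$. There are only $2^{O(n2^{n/2})}=o(\psi(n))$ such functions, and we discard them.

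Now $\{j,j^*\}=\{r,h\}$ and $\ell=r-1$. So the admissible margins are $0,\dots,r-2$.

Let $p-2\le\varphi\le r-2$. All units have weight at least $j-1$, so the points of weight at most $j-2-\varphi$ belong to $D_0^\varphi$. On the other hand, $j-1-\varphi\le h+1-p=q+1$. By Lemma 6, every point of weight $j-1-\varphi$ is at distance $\varphi$ from some unit. Since $D_0^\varphi$ is a down-set, this determines it, and the same argument applies to $f^*$:
$$D_0^\varphi=\{z:|z|\le c\},\qquad D_1^\varphi=\{x:|\bar x|\le a\},\qquad c=j-2-\varphi,\quad a=j^*-2-\varphi .$$

Here $a,c\le q\le n/2$. For $x\in D_1^\varphi$, the largest distance to a point of $D_1^\varphi$ is $|\bar x|+a$, and the distance to $D_0^\varphi$ is $n-|\bar x|-c$. Together with the symmetric statement for $D_0^\varphi$, this gives
$$R(\varphi)=\max\{3a+c,\ 3c+a\}-n=2h-8-4\varphi .$$
This is nonnegative at $\varphi=p-2$ and negative for $\varphi\ge p-1$. Since $R$ is nonincreasing, Proposition 1 shows that the faultless margins are exactly $p-1,\dots,r-2$. Finally, $p-1=\lfloor(n-3)/4\rfloor$. ∎

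## 6. Concluding remarks

Neither the algorithm nor the margin has to be adapted to the function. Take the algorithm $A(1,0,1,\frac12)$ and the margin $\lceil n/4\rceil$. By Corollary 2 and the proof of Proposition 1, this margin is admissible and all pairs of tables are recognized correctly for all but a proportion $2^{-\Theta(\Lambda_n)}$ of the monotone functions. For $n\equiv0,3\pmod 4$, this fixed choice attains the exponent of Theorem 1 up to the error term.

The argument for (1) in [1] uses the monotone functions that equal 0 below the layer $r-\tau$ and 1 above the layer $r+\tau$. They satisfy $\ell\ge r-\tau$, with equality for a threshold function. By Corollary 1, for $0\le\tau<r$ all of them have a faultless margin if and only if
$$3(r-\tau)\ge n+2 .$$
The largest permissible $\tau$ is therefore $n/6+O(1)$, and the range $\tau<\lfloor n/4\rfloor$ stated in [1, Section 5] is too wide. This does not affect (1), for which a narrow strip is enough.
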